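# Random Turing Machines Can Be Learned Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that compete with all succinct programs do so by searching through them, at a cost exponential in the size of the program. Is this search needed for a typical program? We show that it is not, provided the tape alphabet is large enough. Almost every Turing machine with $s$ states and $k$ symbols, $C\log s\le k\le s/C$, can be reconstructed exactly in polynomial time from accept/reject labels alone. The learner sees no states, head movements, or tape contents. When $k=s^{o(1)}$ it needs $s^{1+o(1)}$ labels of short inputs, which is nearly optimal. The result survives planting an arbitrary program in the table. For polynomially larger alphabets we also remove the short inputs: the table can be recovered in polynomial time from uniformly random inputs of one length, each labeled by one bit at the end of a long computation.

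## 1 Introduction

A short program can always be found by trying every candidate. Goel, Kakade, Kalai and Zhang (2022) showed that a recurrent convolutional network can carry out such a search itself. With random restarts, it competes with every efficient learning algorithm described by an $s$-state Turing machine. The price is $s^{O(s^2)}$ restarts, and they suggest that exhaustive search may be inherent in algorithmic problems. Some superpolynomial cost is indeed expected in the worst case, since a small machine can compute a pseudorandom function.

This leaves open whether the hard programs are the rule or the exception. For finite automata, typical instances are easy. A Turing machine, however, writes symbols that the learner never sees and later returns to read them. Viewed as an automaton, it has exponentially many states, and a single output bit must explain the whole computation.

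We show that this bit is enough to recover the transition table of almost every machine, in two settings.

**Short inputs suffice, even with a planted program.** With as few as $C\log s$ symbols, the labels of inputs of length about $\log_k s$ determine the machine, and a polynomial-time algorithm finds it (Theorem 1). The hypothesis is then correct on all inputs, however long the machine runs on them. An adversary may fix a small constant fraction of the table in advance. Thus *every* program becomes learnable once it is given a few extra states and symbols on which it behaves randomly (Corollary 2).

**Short inputs are not necessary.** With a polynomially large alphabet, the table can be recovered from uniformly random inputs of a single length $d$ (Theorem 4). Here a typical label is the result of $\Theta(d^2)$ steps.

To our knowledge, these are the first polynomial-time guarantees for learning random Turing machines from their outputs alone. Both algorithms first learn how the machine crosses a window of two cells, and then read off the table using one identity between such crossings.

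### 1.1 Related work

**Enumerative program search.** Universal search goes back to Levin (1973), and Nakkiran (2021) develops it for learning. Abbe and Sandon (2020) emulate any given efficient learner by stochastic gradient descent. Goel et al. (2022) find the learner by random initialization. None of these avoids an exponential dependence on the size of an unknown program.

**Hardness and intermediate supervision.** Under cryptographic assumptions, even automata are hard to learn in the worst case (Kearns and Valiant, 1994), including under the uniform distribution (Daniely and Vardi, 2021). Joshi et al. (2025) learn Turing machines efficiently when the examples include the steps of the computation. We use no such supervision.

**Random automata.** The closest results concern machines that cannot write or move left. Trakhtenbrot and Barzdin (1973) reconstruct almost every automaton from the labels of all short words. Our first step, grouping inputs by the labels of their extensions, is their idea. Learning a random automaton from long uniformly random words was posed by Angluin et al. (2010) and Fish and Reyzin (2017), and was recently achieved in polynomial time by Cheng (2026). Our two theorems address the corresponding questions for Turing machines. They need growing alphabets, so they do not subsume the results for automata.

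**Techniques.** Analyzing a machine by its crossings is classical (Hennie, 1965). Our second algorithm starts with the singular value decomposition used in spectral learning (Hsu, Kakade and Zhang, 2012). Generating a random environment along several independent runs is a standard method for random directed graphs (Bordenave, Caputo and Salez, 2018).

## 2 Preliminaries

### 2.1 Turing machines

A machine has a set $Q$ of $s$ states, an alphabet $\Gamma$ of $k$ symbols, a start state, a labeling $c:Q\to\{-1,1\}$, and a table
$$\delta:Q\times\Gamma\to Q\times\Gamma\times\{\mathsf L,\mathsf R\}.$$
A pair $(q,a)$ is an *entry*. States index rows, and $\delta_a=\delta(\cdot,a)$ is the *column* of $a$. The labeling is *balanced* if its mean $\mu$ satisfies $|\mu|\le1/3$.

An input $x\in\Gamma^d$ occupies cells $1,\dots,d$, and the head starts on cell 1. A left move from cell 1 leaves the head in place. The machine halts on reaching cell $d+1$ and outputs the label of its state. We write $f(x)$ for this output, with $f(x)=-1$ if the machine never halts. The function $f_t$ is defined in the same way with a limit of $t$ steps. Any time-bounded one-tape machine can be put in this form by padding its input.

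### 2.2 Frontier states and crossings

The *frontier state* $\varphi(u)$ is the state in which the machine halts on $u$, or $\bot$ if it does not halt. On any extension of $u$, it is the state in which the head first reaches cell $|u|+1$.

The *crossing* of a word $w$ from a state $r$ starts in state $r$ on the first letter of $w$ and ends when the head leaves $w$ on either side. Let $\rho(r,w)$ be the final state if the head leaves on the right, and $\bot$ otherwise. For the empty word, $\rho(r,\emptyset)=r$. Put
$$\operatorname{Im}(w)=\{\rho(r,w):r\in Q\}\setminus\{\bot\}.$$
An entry $(q,a)$ moves right exactly when $\rho(q,a)\neq\bot$, and then $\rho(q,a)$ is its next state.

Following a crossing for two steps gives the *zigzag identity*:
$$\delta(r,g)=(q,b,\mathsf R)\ \text{ and }\ \delta(q,a)=(p,a',\mathsf L)\quad\Longrightarrow\quad\rho(r,ga)=\rho(p,ba').\tag{1}$$

## 3 Random machines and random completions

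**Definition.** A partial table is *$\kappa$-sparse* if it fixes at most $\kappa k$ entries in each row and at most $\kappa s$ in each column. The other entries are *free*. A *random completion* gives the free entries independent uniform values.

Completing the empty partial table gives a uniformly random table. The learner knows $s$ and $\Gamma$, but not which entries are fixed. Recovery always means recovery up to renaming the states.

## 4 Exact learning from short inputs

Let $\ell=\lceil\log s/\log(k/8)\rceil+1$, and define
$$N(p,a)=\{\rho(p,ba):b\in\Gamma\}\setminus\{\bot\}.$$
The *signature* of a word $u$ is the vector $(f(ua))_{a\in\Gamma}$.

> **Algorithm 1.** *Input:* $f(x)$ for all $|x|\le\ell+4$.
>
> 1. For $|u|\le\ell+3$, set $\varphi(u)=\bot$ if the signature of $u$ is constant. Group the other words into states, joining two words when their signatures differ in fewer than $k/3$ places.
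> 2. For each state $r$ and $1\le|w|\le2$, examine $\varphi(uw)$ over all $|u|\le\ell+1$ with $\varphi(u)=r$. Set $\rho(r,w)$ to the common value if there is one, and to $\bot$ otherwise.
> 3. If $\rho(q,a)=\bot$, find the pair $(p,a')$ such that $N(p,a')$ contains $\{\rho(r,ga):\rho(r,g)=q\}\setminus\{\bot\}$. Set $\delta(q,a)=(p,a',\mathsf L)$.
> 4. If $\rho(r,g)=q$, find the symbol $b$ for which the equality in (1) holds for every left-moving entry $(q,a)$. Set $\delta(r,g)=(q,b,\mathsf R)$.
> 5. Output $\delta$, the start state $\varphi(\emptyset)$, and the labeling $c(\varphi(u))=f(u)$.

**Theorem 1.** *There are constants $\kappa,C>0$ such that the following holds whenever $C\log s\le k\le s/C$. Fix any start state, balanced labeling, and $\kappa$-sparse partial table. With probability at least $1-1/s$ over the random completion, Algorithm 1 recovers the machine exactly, in time $\mathrm{poly}(s,k)$.*

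**Remark.** The algorithm uses $O(k^{\ell+4})\le k^6s^{1+o(1)}$ labels, and it does not need to choose its inputs. Suppose examples have uniform length in $\{0,\dots,D\}$, with $D\ge\ell+4$, and uniform letters. Then $O(Dk^{\ell+4}\log s)$ examples contain all the required inputs with probability $1-1/s$.

Two of these bounds cannot be improved much. There are at least $(2sk)^{sk}/s!$ tables up to renaming, so $\Omega(sk\log s)$ labels are necessary. Also, if $k\le\frac12\ln s$, then with high probability some state other than the start state has no incoming transition, and its row does not affect $f$. Recovering the whole table therefore requires $k=\Omega(\log s)$.

**Corollary 2.** *Every machine $M$ with $s_0$ states and $k_0$ symbols can be extended to $O(s_0+k_0)$ states and $O(k_0+\log s_0)$ symbols, with all new entries uniformly random, so that Algorithm 1 recovers the extension with high probability. On inputs over the original alphabet, the extension behaves exactly like $M$.*

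*Proof.* Choose $s\ge s_0/\kappa$ and $k\ge k_0/\kappa$ in the range of Theorem 1. The table of $M$ is then $\kappa$-sparse, and the new states can be labeled to make $c$ balanced. ∎

### 4.1 Proof of Theorem 1

Let $W(q)$ be the set of symbols written by right-moving entries whose next state is $q$. All the probability is in the following lemma, proved in Appendix A.

**Lemma 3.** *In the setting of Theorem 1, the following hold with probability at least $1-1/s$.*

- *(a) Every state equals $\varphi(u)$ for some $|u|\le\ell$.*
- *(b) Every word with $\varphi(u)\ne\bot$ has a nonconstant signature. Two such words have the same frontier state if and only if their signatures differ in fewer than $k/3$ places.*
- *(c) For all $r,p\in Q$ and $1\le|w|\le2$, the set $\{\rho(p,bw):b\in W(r)\}$ contains at least $k/50$ states.*
- *(d) $|N(p,a)\cap N(p',a')|<k/50$ whenever $(p,a)\ne(p',a')$.*
- *(e) For every $q$ and all $b\ne b'$, some entry $\delta(q,a)=(p,a',\mathsf L)$ satisfies $\rho(p,ba')\ne\rho(p,b'a')$.*

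Assume these properties. If $\varphi(u)=\bot$, the signature of $u$ is constant. So Step 1 is correct by (b), and it finds every state by (a).

For Step 2, consider the crossing of $w$ from $r$. If it ends on the right or never ends, then $\varphi(uw)=\rho(r,w)$ whenever $\varphi(u)=r$. Suppose instead that it ends on the left in state $p$, leaving $w'$ on the tape. By (a), for each $b\in W(r)$ there is a word $u$ with $|u|\le\ell+1$ and $\varphi(u)=r$ whose run leaves $b$ in its last cell. For this word, $\varphi(uw)=\rho(p,bw')$ whenever the right side is a state. By (c), Step 2 sees at least two different values and correctly returns $\bot$.

In Step 3, let $\delta(q,a)=(p,a',\mathsf L)$. By (1), the tested set is $\{\rho(p,ba'):b\in W(q)\}\setminus\{\bot\}$. It lies in $N(p,a')$, and by (c) and (d) it lies in no other such set.

In Step 4, the true symbol passes by (1), and every other symbol fails by (e). Step 5 is immediate. ∎

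## 5 Exact learning from long computations

Now the learner sees only uniformly random inputs of length $d$. It can no longer place the machine in a known state. It can, however, estimate how the last few letters affect the average label. For $|w|\le2$, define
$$F_w(a,b)=\mathbb E_x\,f_t(x\,a\,w\,b),\qquad x\text{ uniform in }\Gamma^{d-|w|-2}.$$
Let $H_w$ be $F_w$ centered in both $a$ and $b$. We view it as an operator on $L^2(\Gamma)$ under the uniform measure: $(H_wg)(a)=\mathbb E_bH_w(a,b)g(b)$.

> **Algorithm 2.** *Input:* examples $(x,f_t(x))$ with $x$ uniform in $\Gamma^d$.
>
> 1. Form empirical estimates $\hat H_w$ for $|w|\le2$.
> 2. Let $\hat U,\hat V$ consist of the top $s-1$ left and right singular vectors of $\hat H_\emptyset$. Set $\hat A_w=\hat U^*\hat H_w\hat V/\|\hat H_\emptyset\|$.
> 3. For each nonempty subset $\Lambda$ of the first $\lceil15\ln s\rceil$ letters, stack the matrices $\hat A_g$, $g\in\Lambda$, vertically. If exactly one singular value is below $s^{-0.3}$, keep its right singular vector, unless this has absolute inner product above $1/2$ with a vector already kept. Name the states by the kept vectors $x_q$.
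> 4. Set $\rho(r,w)=q$ if $|\langle x_r,\hat A_wx_q\rangle|>1/2$, and $\rho(r,w)=\bot$ if there is no such $q$.
> 5. Recover the rest of the table as follows.
>    - (A) For a left-moving $(q,a)$, the written symbol $a'$ is the $\gamma$ that maximizes $\#\{(r,g):\rho(r,g)=q,\ \rho(r,ga)\in\operatorname{Im}(\gamma)\}$.
>    - (B) If $\rho(r,g)=q$, the written symbol $b$ is the $\gamma$ with $\rho(r,ga)\in\operatorname{Im}(\gamma a')\cup\{\bot\}$ for all left-moving $(q,a)$.
>    - (C) For a left-moving $(q,a)$, the next state is the $p$ for which the equality in (1) holds for all $(r,g)$ with $\rho(r,g)=q$.

**Theorem 4.** *There is a constant $C$ such that the following holds whenever*
$$d\ge5,\qquad t\ge d^2\log^4k,\qquad s\ge\log^Ck,\qquad k\ge(st)^C.$$
*Fix any start state and balanced labeling, and let $\delta$ be uniformly random. From $O(k^4s^4\log k)$ examples, Algorithm 2 recovers $\delta$ exactly in time $\mathrm{poly}(k)$, with probability $1-o(1)$ as $k\to\infty$.*

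For example, take $d=s$, $t=s^3$, and $k$ a sufficiently large fixed power of $s$. The learner then runs in time $\mathrm{poly}(s)$ and sees an exponentially small fraction of the inputs.

Given $\delta$, prediction is easy. Try each start state on $3s/\varepsilon$ further examples, and keep one that admits a consistent labeling. There are only $s2^s$ candidates, so the result has error at most $\varepsilon$ with probability $1-o(1)$.

### 5.1 Proof sketch for Theorem 4

The kernel $H_\emptyset(a,b)$ has a component of rank $s-1$, produced by runs that pass straight through $a$ and $b$. Runs that turn back contribute a comparable amount to each entry. The main point is that their contribution is smaller by a factor $\sqrt s$ in *operator norm*, so the leading singular vectors separate the two.

Compressing $H_w$ to these singular vectors gives the matrix of first-passage probabilities across $w$, in an unknown orthonormal basis. To find the basis, we use the fact that the coordinate vector of a state $q$ is nearly annihilated by the matrix of any letter $g$ with $q\notin\operatorname{Im}(g)$. Intersecting logarithmically many approximate kernels isolates each state. This yields $\rho$, and (1) then yields $\delta$. Appendix B contains the full proof.

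## 6 Discussion

**Exhaustive search.** Both algorithms are fixed programs that run in polynomial time, and the machines they recover can be arbitrarily large. In these settings, the exponential cost of enumeration is unnecessary for all but a vanishing fraction of machines.

**Reusable algorithms.** Kaiser and Sutskever (2016) and Schwarzschild et al. (2021) train weight-shared networks on small instances and test them on large ones. Theorem 1 gives a setting in which this kind of extrapolation is both exact and efficient. Corollary 2 applies to any program, including a learning algorithm such as Gaussian elimination. It is consistent with cryptographic hardness because the training inputs use the extra symbols.

## 7 Conclusion

Over large enough alphabets, typical Turing machines can be recovered in polynomial time from one bit per computation, using either short inputs or long random ones.

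**Limitations.** We do not treat constant alphabets, where one could only hope for an equivalent machine. The inputs may contain every tape symbol. The constants are large, especially the exponent $C$ in Theorem 4. Finally, our algorithms are combinatorial and spectral, and we have not shown that ordinary gradient training of a recurrent network achieves the same guarantees.

## Appendix A. Proof of Lemma 3

Set $\eta=10^{-3}$. Choose a constant $B$ such that a simple random walk from 0 reaches $+3$ within $B$ steps with probability at least $1-\eta/4$. Put $\kappa=\eta/(16B)$. The constant $C$ is chosen last, and the constants in $\Omega(\cdot)$ do not depend on it.

### A.1 Coupling with ideal runs

A *trial* specifies a starting state, a word, a head position among the last three cells, and a rule for the left end: reflect or stop. It *finishes* when the head leaves the word. We follow it for at most $B$ steps. An *experiment* is one trial, or two trials whose first steps use the same entry.

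For each *history* $\nu=(q,\gamma_1,\dots,\gamma_j)$, draw an independent uniform triple $\xi(\nu)\in Q\times\Gamma\times\{\mathsf L,\mathsf R\}$. In its *ideal run*, a trial that started in $q$ and has read $\gamma_1,\dots,\gamma_j$ performs $\xi(\nu)$. Call the state component of $\xi(\nu)$ the *name* of $\nu$. The moves of an ideal run are independent and uniform, and names do not affect which histories occur.

**Lemma 5.** *Fix at most $2k$ experiments whose first entries are distinct, free, and contained in at most two rows. There is a coupling of $\delta$ and $\xi$ under which, except with probability $e^{-\Omega(k)}$, all but $4\eta k$ experiments are faithful in the following sense. Their trials finish within $B$ steps and agree with their ideal runs, and distinct histories occurring in faithful experiments have distinct names. The coupling exposes at most $4Bk$ entries and leaves the other free entries independent and uniform.*

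*Proof.* Process the experiments in order, and the histories of each by increasing length. At history $\nu$, set $\delta(e)=\xi(\nu)$. Here $e$ is the experiment's first entry if this is the first step. Otherwise $e$ consists of the name of the preceding history and the symbol now read.

Abandon the experiment if the name of $\nu$ is a starting state or a name drawn earlier, or if it forms a fixed entry with a symbol read next. Thus $e$ is always free and unassigned. Filling the remaining free entries independently gives $\delta$ the correct law.

At most two symbols are read next, and they are determined by writes and moves alone. So the conditional probability of abandoning at $\nu$ is at most $(2+4Bk)/s+2\kappa$. Summing over at most $2B$ histories gives at most $\eta/2$ for large $C$. Each of the at most two ideal runs fails to finish with probability at most $\eta/4$. The number of unfaithful experiments is therefore dominated by $\mathrm{Bin}(2k,\eta)$, and the Chernoff bound applies. ∎

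### A.2 The five properties

Each event below fails with probability $e^{-\Omega(k)}$, and there are $s^{O(B)}$ of them. A union bound then proves Lemma 3.

**(a)** Let $n_j=\min\{\lceil(k/8)^j\rceil,\lceil s/8\rceil\}$. We build disjoint sets $A_j$ of $n_j$ states, each reachable by $j$ right moves, stopping when $n_j=\lceil s/8\rceil$. The set $A_0$ contains the start state, and the sets together contain at most $s/2$ states.

Expose the at least $(1-\kappa)kn_j$ free entries in the rows of $A_j$ one at a time. Until $A_{j+1}$ is full, each moves right to a new state with probability at least $1/4$. Since $n_{j+1}\le kn_j/8+1$, the Chernoff bound shows that $A_{j+1}$ fills.

The last set has index at most $\ell-1$, and its rows contain at least $sk/10$ unexposed free entries. Their right moves miss a given state with probability at most $e^{-k/20}$.

**(b)** Suppose $\varphi(u)=q$, and let $z$ be the last $\min(B,|u|)$ symbols left by the run on $u$. On input $ua$, the next $B$ steps agree with the reflecting trial started in $q$ on the last letter of $za$. If this trial finishes, it determines $f(ua)$. It therefore suffices to treat all fixed pairs $(q,z),(q',z')$ with $|z|,|z'|\le B$.

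Define the ideal label of a trial as $c$ applied to its last name. Each label has probability at least $1/3$, so Lemma 5 shows that both occur in the signature. Distinct final histories have different labels with probability $(1-\mu^2)/2\in[4/9,1/2]$.

If $q\ne q'$, use separate experiments for the at least $(1-2\kappa)k$ letters that are free in both rows. By Hoeffding's inequality, at least $0.42k$ letters give different ideal labels. The signatures differ in at least $(0.42-4\eta)k>k/3$ places.

If $q=q'$, pair the two trials for each free letter. Their ideal labels can differ only if the shared first move is left, so they differ with probability at most $1/4$. At most $0.3k$ letters do so. The signatures differ in at most $(0.3+\kappa+4\eta)k<k/3$ places.

**(c)** Apply Lemma 5 to the crossings of $bw$ from $p$, over all $b$ with $(p,b)$ free. Each ideal run goes straight right with probability at least $1/8$. We obtain a set of at least $k/10$ symbols $b$ for which the values $\rho(p,bw)$ are distinct states.

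Now expose the at least $0.9sk$ remaining free entries. Until $k/50$ symbols of this set have been found in $W(r)$, each entry supplies a new one with probability at least $0.08k/(2sk)=0.04/s$. Since $0.9\cdot0.04>1/50$, the Chernoff bound applies.

**(d)** Use the crossings of $ba$ from $p$ and of $ba'$ from $p'$, omitting those with a fixed first entry. Pair them if $p=p'$. Distinct crossings that end on the right have distinct final histories. This is clear when their first entries differ, and otherwise they read different symbols on first reaching the second cell. So every common value involves an omitted or unfaithful crossing. There are at most $(2\kappa+8\eta)k<k/50$ of these.

**(e)** For each free $(q,a)$, pair the stopping trials that start in $q$ on the second letters of $ba$ and $b'a$. With probability $1/32$, the shared first move is left and both ideal runs then move right twice. At least $k/40>4\eta k$ experiments have this form, so one of them is faithful. Its two final states are distinct, and they are $\rho(p,ba')$ and $\rho(p,b'a')$. ∎

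## Appendix B. Proof of Theorem 4

Put $\lambda=\lceil10\log_2k\rceil$. We take $C$ large enough that $\lambda\le s^{0.001}$ for large $k$, and that $k^{1/10}$ exceeds every fixed power of $st$ used below. "With high probability" means with probability $1-o(1)$. The norm of a kernel is its operator norm on $L^2$.

### B.1 Basic estimates

The bounded differences inequality and a union bound give the following with high probability, for all distinct letters $g,g'$:
$$|\operatorname{Im}(g)|\le0.4s,\qquad|\operatorname{Im}(g)\cap\operatorname{Im}(g')|\ge s/10,\qquad\operatorname{Im}(g)\not\subseteq\operatorname{Im}(g').\tag{2}$$
Indeed, columns are independent, and a given state lies in $\operatorname{Im}(g)$ with probability $1-e^{-1/2}+o(1)$. Likewise, every column has at most $0.6s$ right moves.

In a crossing of one or two cells, each newly exposed entry ends the crossing with probability at least $1/2$. So with high probability all such crossings use at most $\lambda$ distinct entries. A crossing that ends repeats no configuration, and hence lasts $O(\lambda^3)\le t/4$ steps.

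We will use the following *sampling principle*. Let $Y$ be a bounded quantity computed from $\delta$ and independent randomness. Compute it $n$ times on the same table, exposing entries only as needed. If each conditional mean given the earlier computations is at most $y$, then
$$\mathbb E[Y\mid\delta]\le y+\varepsilon\quad\text{except with probability }2e^{-\Omega(n\varepsilon^2)}.$$
To see this, compare the sample mean to $y$ by Azuma's inequality, and to $\mathbb E[Y\mid\delta]$ by Hoeffding's inequality. The same holds for lower bounds.

A *fresh column* is a uniformly random column independent of $\delta$.

**Lemma 6.** *Consider a bounded randomized procedure that takes $O(1)$ columns as arguments and inspects at most $k^{1/10}$ columns of $\delta$. Except with probability $e^{-\Omega(k^{0.3})}$ over $\delta$, its mean on independent uniformly chosen columns of $\delta$ is within $k^{-1/10}$ of its mean on independent fresh columns.*

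*Proof.* Apply the sampling principle, with $n=\lceil\sqrt k\rceil$, to the difference between one execution of each kind. At most $O(k^{0.6})$ columns are ever exposed.

Given the past, perform a fresh execution and independently choose a uniform letter for each argument. With probability $1-O(k^{-0.4})$, these letters are distinct and their columns have not been inspected, even by this execution. We may then declare the arguments to be their columns. The two kinds of execution thus have conditional laws within total variation distance $O(k^{-0.4})$. ∎

For a bounded kernel $K$, let
$$\operatorname{tr}_{40}(K)=\mathbb E\prod_{i=1}^{20}K(a_i,b_i)K(a_{i+1},b_i),\qquad a_{21}=a_1,$$
with independent arguments. This is the sum of the fortieth powers of the singular values, so
$$\|K\|^{40}\le\operatorname{tr}_{40}(K)\le\|K\|^{38}\sup|K|^2.\tag{3}$$

### B.2 First-passage matrices

Given columns $\alpha,\beta$, a *starred run* is a run of at most $t$ steps on $x\star w\,\star$, where $x$ is uniform in $\Gamma^{d-|w|-2}$. Reading the left star uses $\alpha$, and reading the right star uses $\beta$. Each star is overwritten when read. If $h_w(\alpha,\beta)$ is the mean output, then $F_w(a,b)=h_w(\delta_a,\delta_b)$.

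For fresh $\alpha$, the triple $\tau$ performed at the left star may be taken uniform and independent of $x$. Given $\delta$, define:

- $\pi_w(r)$, the probability that the left star is read in state $r$;
- $P_w(q)$, the probability that the right star is read in state $q$;
- $T_w(r,q)$, the latter probability conditional on $\tau=(r,\cdot,\mathsf R)$.

**Lemma 7.** *With high probability, the following hold for all $|w|\le2$ and all $r,q$.*

- *(i) If $\rho(r,w)=q$, then row $r$ of $T_w$ is $\theta e_q^{\mathsf T}$ with $\theta\ge0.9$. For $|w|=1$, the number $\theta$ does not depend on $r$.*
- *(ii) $\pi_w(r)$ and $P_w(q)$ are at most $16\lambda/s$. So is $T_w(r,q)$ if $\rho(r,w)=\bot$.*

*Proof.* (i) Averaged over $\delta$, the run on $x$ is a reflected simple random walk until two of its $O(t)$ input or written symbols coincide. It therefore reaches the left star within $t/2$ steps with probability $1-o(1)$. By Markov's inequality, this probability is at least $0.9$ for almost all tables. The ensuing crossing is deterministic and takes at most $t/4$ steps. It takes exactly one step if $|w|=1$.

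(ii) Fix one of these probabilities and call it $P$. In the third case, first expose the crossing of $w$ from $r$, which we may assume uses at most $\lambda$ entries. If it never ends, then $P=0$. Otherwise let $w'$ be the word it leaves behind. In the other cases put $w'=w$.

Perform $\lambda$ independent starred runs, exposing entries as needed. Abort a run if a prefix letter, or the symbol written by a newly drawn triple, equals a letter of $w$ or any symbol seen earlier. This has conditional probability $O(\lambda t^2/k)\le1/s$. Also abort it if it needs an already exposed entry, apart from the initial crossing in the third case.

The second kind of abort can occur only when one of the at most two letters of $w'$ is read. Each is read once per run, so each of their columns has at most $3\lambda$ exposed entries. The state in which such a letter is read comes from the first right move out of the cell to its left (after the initial crossing, in the third case). That move uses a newly drawn triple, so the state is uniform. This kind of abort therefore has probability at most $6\lambda/s$.

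For the same reason, the probability that an unaborted run reads the relevant star in the prescribed state is at most $1/s$. Hence $\mathbb E[P^\lambda]\le(8\lambda/s)^\lambda$. Markov's inequality gives $P\le16\lambda/s$ except with probability $2^{-\lambda}\le k^{-10}$, which allows a union bound. ∎

Let $\Pi$ be the orthogonal projection of $\mathbb R^Q$ onto $\mathbf1^\perp$, and set $A_w=\Pi T_w\Pi$. The rows of $T_w$ sum to at most 1, and column $q$ has mean at most $2P_w(q)$. Thus
$$A_w(r,q)=T_w(r,q)+O(\lambda/s).\tag{4}$$

For a triple $\tau$, let $z(\tau)=e_q$ if $\tau=(q,\cdot,\mathsf R)$, and $z(\tau)=0$ otherwise. For columns, define
$$Z(\alpha)=\sum_rz(\alpha_r),\qquad S_q(\beta)=\begin{cases}c(p)-\mu&\text{if }\beta_q=(p,\cdot,\mathsf R),\\0&\text{otherwise.}\end{cases}$$
Put $v=1-\mu^2$ and $\sigma=\sqrt v/(2s)$. For fresh columns, $\Pi Z$ and $S$ have mean zero and covariances $\Pi/2$ and $vI/2$. Define $U,V:\mathbb R^Q\to L^2(\Gamma)$ by
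$$(Ux)(a)=\sqrt2\,\langle\Pi x,Z(\delta_a)\rangle,\qquad(Vx)(b)=\sqrt{2/v}\,\langle\Pi x,S(\delta_b)\rangle.$$
By Hoeffding's inequality over the $k$ independent columns, with high probability
$$\|U^*U-\Pi\|,\ \|V^*V-\Pi\|,\ \|U^*1\|,\ \|V^*1\|\le s^{-10}.\tag{5}$$

**Lemma 8.** *With high probability, for all $|w|\le2$,*
$$\|H_w\|\le s^{-0.94},\qquad\|U^*H_wV-\sigma A_w\|=O(s^{-10}).$$

*Proof.* Fix $\delta$, take fresh $\alpha,\beta$, and let $y$ be the output of the starred run. Let $u(\alpha),g(\beta)$ be centered functions of unit norm, and put $u_r=\mathbb E[u\mid\alpha_r]$ and $g_q=\mathbb E[g\mid\beta_q]$. By orthogonality, $\sum_r\|u_r\|^2\le1$ and $\sum_q\|g_q\|^2\le1$.

The run uses at most one entry $\alpha_r$, with $r$ determined by $x$. It uses at most one entry $\beta_q$, with $q$ determined by $x$ and $\alpha_r$. Averaging over the other entries gives $\mathbb E[ugy]=\mathbb E[u_rg_qy]$, where a run that misses a star contributes zero. By Cauchy–Schwarz and Lemma 7,
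$$|\mathbb E[ugy]|\le\Big(\sum_r\pi_w(r)\|u_r\|^2\Big)^{1/2}\Big(\sum_qP_w(q)\|g_q\|^2\Big)^{1/2}\le16\lambda/s.$$
This bounds the norm of the doubly centered kernel $h_w$.

A doubly centered value is a signed sum of four values, averaged over two extra arguments. So its $\operatorname{tr}_{40}$ is the mean of a procedure with $O(1)$ arguments and $O(1)$ runs. Lemma 6 and (3) give $\|H_w\|^{40}=O((\lambda/s)^{38}+k^{-1/10})$, which proves the first bound.

For the second bound, $\mathbb E_\beta[yS_q(\beta)]$ equals $v/2$ if the right star is read in state $q$, and zero otherwise. In $\Pi Z(\alpha)$, only the entry actually used can correlate with this event. Therefore
$$\mathbb E\big[\Pi Z(\alpha)\,y\,S(\beta)^{\mathsf T}\big]=\frac v{4s}\Pi T_w.$$
Apply Lemma 6 to each entry after dividing by $s$. This gives $U^*F_wV=\sigma A_w+O(s^2k^{-1/10})$ in norm. By (5), centering changes this by $O(s^{-10})$. ∎

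### B.3 Runs that turn back have small operator norm

**Lemma 9.** *With high probability, $\|H_\emptyset-\sigma UV^*\|\le s^{-1.4}$.*

*Proof.* We first work in a model in which symbols never coincide. A *type* is an infinite random tree $\alpha=(\alpha_r)_{r\in Q}$. Its entries are independent triples, each consisting of a uniform state, an independent type, and a uniform move. Types serve as tape symbols. With a nonempty prefix of independent types, the head enters the remaining cells in an independent uniform state each time it arrives from the prefix.

Let $G(\alpha,\beta)$ be the mean of $c-\mu$ at halting when the last two cells hold $\alpha,\beta$. Let $G_1(\beta)=\mathbb E_\alpha G(\alpha,\beta)$, which is the same quantity for one cell. Let $\Psi(\tau,\beta)$ be the mean when the first step on the left cell of the two performs $\tau$.

If $\beta$ is random, the halting state is uniform, so $\mathbb E_\beta\Psi(\tau,\beta)=0$. With $\Psi^\circ=\Psi-G_1$, the doubly centered kernel is
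$$H(\alpha,\beta)=G(\alpha,\beta)-G_1(\beta)=\frac1s\sum_r\Psi^\circ(\alpha_r,\beta).$$
For a kernel centered in $\tau$, averaging over the $s$ independent entries $\alpha_r$ multiplies the norm by $s^{-1/2}$. In particular, $\|H\|=s^{-1/2}\|\Psi^\circ\|$.

Set $\Phi(\tau,\beta)=\langle\Pi z(\tau),S(\beta)\rangle$. It is centered in $\tau$, and $\|\Phi\|\le s^{-1/2}$. We claim that
$$\|\Psi^\circ-\Phi\|=O(1/s).\tag{6}$$

Following one step on a single cell gives
$$G_1(\beta)=\frac1s\sum_qS_q(\beta)+\Delta(\beta),\qquad\Delta(\beta)=\frac1s\sum_{q:\ \beta_q=(\cdot,\beta',\mathsf L)}G_1(\beta').$$
Both are averages of $s$ independent centered terms. Hence $\|G_1\|_2\le2/\sqrt s$ and $\|\Delta\|_2\le2/s$.

Define $K(\alpha',(p,\beta',\mathsf L))=\Psi(\alpha'_p,\beta')$, and let $K$ vanish when its second argument moves right. This kernel is centered in its second argument. Following the first steps on two cells gives
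$$(\Psi^\circ-\Phi)(\tau,\beta)=\begin{cases}H(\alpha',\beta)&\text{if }\tau=(q,\alpha',\mathsf L),\\K(\alpha',\beta_q)-\Delta(\beta)&\text{if }\tau=(q,\alpha',\mathsf R).\end{cases}$$

To bound $K$, take a unit function $g$ of a triple and write $g^p(\beta')=g(p,\beta',\mathsf L)$, so that $\sum_p\|g^p\|^2\le2s$. Then
$$(Kg)(\alpha')=\frac1{2s}\sum_p(\Psi^\circ g^p)(\alpha'_p)+\frac1{2s}\sum_p\langle G_1,g^p\rangle.$$
The first sum has independent centered terms, so its norm is at most $\|\Psi^\circ\|/\sqrt{2s}$. The second is at most $\|G_1\|_2$ in absolute value. Since $\Psi^\circ$ is bounded, $\|K\|=O(s^{-1/2})$.

Now take a unit function $g(\beta)$, and let $g_q=\mathbb E[g\mid\beta_q]-\mathbb Eg$. The term $K(\alpha',\beta_q)$ maps $g$ to a function of $\tau$ with squared norm
$$\frac1{2s}\sum_q\|Kg_q\|^2\le\frac{\|K\|^2}{2s}=O(s^{-2}).$$
Adding the three terms,
$$\|\Psi^\circ-\Phi\|\le s^{-1/2}\big(\|\Phi\|+\|\Psi^\circ-\Phi\|\big)+O(1/s),$$
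which proves (6). Consequently, $H(\alpha,\beta)-\frac1s\langle\Pi Z(\alpha),S(\beta)\rangle$ has norm $O(s^{-3/2})$. It is bounded, so by (3) its $\operatorname{tr}_{40}$ is $O(s^{-57})$.

We now return to the real table. The kernel of $\sigma UV^*$ is $\frac1s\langle\Pi Z(\delta_a),S(\delta_b)\rangle$. Thus $\mathbb E_\delta\operatorname{tr}_{40}(H_\emptyset-\sigma UV^*)$ is the mean of a bounded procedure that draws $O(1)$ letters, inspects their columns, and performs $O(1)$ runs on independent prefixes.

Exposing entries as needed couples this procedure with its version on types. The coupling fails only if two of the $O(s+t)$ independently drawn symbols coincide, or if a run on types exceeds $t$ steps. This has probability
$$O\big((s+t)^2/k\big)+e^{-\Omega(t/d^2)}=O(s^{-57}).$$
So the expected trace is $O(s^{-57})$. Markov's inequality at threshold $s^{-56}$ and (3) finish the proof. ∎

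### B.4 Recovering the crossings

With the stated number of examples, Hoeffding's inequality gives $\|\hat H_w-H_w\|=O(s^{-2})$ for all $w$. Put $\zeta=s^{-0.4}$. By Lemma 9 and (5), the top $s-1$ singular values of $\hat H_\emptyset/\sigma$ are $1+O(\zeta)$. The singular vector equations then give
$$\hat U=UV^*\hat V+O(\zeta),\qquad\hat V=VU^*\hat U+O(\zeta).$$
It follows that $V^*\hat V$ is within $O(\zeta)$ of an isometry $J:\mathbb R^{s-1}\to\mathbf1^\perp$, with $\hat U=UJ+O(\zeta)$ and $\hat V=VJ+O(\zeta)$. Lemma 8 yields
$$\|\hat A_w-J^*A_wJ\|=O(s^{-0.34}),\qquad\|\hat A_w\|=O(s^{0.06}).\tag{7}$$

Let $m=\lceil15\ln s\rceil$. For a set $\Lambda$ in Step 3, let $A_\Lambda$ be the stack of the $A_g$, and let $X_\Lambda=Q\setminus\bigcup_{g\in\Lambda}\operatorname{Im}(g)$. If $q\in X_\Lambda$, then Lemma 7 gives
$$\|A_\Lambda\Pi e_q\|=O(\lambda\sqrt{m/s}).\tag{8}$$

Conversely, let $x\perp\mathbf1$. The vector $A_gx$ differs from $T_gx$ by a constant, and each $q\in\operatorname{Im}(g)$ supplies a coordinate of $T_gx$ equal to $\theta x_q$. So on $\operatorname{Im}(g)$, the vector $x$ is within Euclidean distance $2\|A_\Lambda x\|$ of a constant. By the overlaps in (2), the constants for different $g\in\Lambda$ differ by $O(\|A_\Lambda x\|/\sqrt s)$. Replacing them all by one constant and applying $\Pi$ gives
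$$\operatorname{dist}\big(x,\operatorname{span}\{\Pi e_q:q\in X_\Lambda\}\big)=O(\sqrt m\,\|A_\Lambda x\|).\tag{9}$$

By (7)–(9), the estimated stack has exactly one singular value below $s^{-0.3}$ if and only if $X_\Lambda$ is a single state $q$. The corresponding singular vector is then within $s^{-1/4}$ of $\pm J^*\Pi e_q$.

Every state arises in this way. For $q\ne q'$, a letter satisfies $q\notin\operatorname{Im}(g)$ and $q'\in\operatorname{Im}(g)$ with probability at least $1/5$, and $s^2(4/5)^m=o(1)$. So with high probability, for every $q$, taking $\Lambda$ to be those of the first $m$ letters whose images omit $q$ gives $X_\Lambda=\{q\}$.

Step 3 therefore keeps one vector per state. By (4) and (7),
$$|\langle x_r,\hat A_wx_q\rangle|=T_w(r,q)+o(1)$$
uniformly. Lemma 7 shows that Step 4 recovers $\rho$ exactly.

### B.5 Recovering the table

We show that each fixed wrong candidate in Step 5 is rejected except with probability $e^{-\Omega(\log^2k)}$, apart from the events of Section B.1. There are only $k^{O(1)}$ candidates in all.

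**Rule (A).** Fix $q,p,a'$, and let $\nu(\gamma)=\Pr_b[\rho(p,ba')\in\operatorname{Im}(\gamma)]$ for uniform $b$. Consider the procedure that takes a column $\alpha$, picks a uniform $r$, and tests whether $\alpha_r=(q,b,\mathsf R)$ for some $b$ with $\rho(p,ba')\in\operatorname{Im}(\gamma)$. It gives up on crossings that need more than $\lambda$ entries. By Lemma 6 and (1), whenever $\delta(q,a)=(p,a',\mathsf L)$, the count in Rule (A) is $\frac k2(\nu(\gamma)+o(1))$.

To estimate $\nu$, use the sampling principle with $n=\lceil\log^2k\rceil$ crossings. If $\gamma\ne a'$, first condition on column $\gamma$. Each crossing meets a previously exposed entry with probability $O(n\lambda^2/s)=o(1)$. With new entries only, it ends on the right with probability $1/3$, in a uniform state. By (2), we get $\nu(\gamma)\le0.15$.

If $\gamma=a'$, two consecutive right moves suffice, and these have conditional probability $1/4-o(1)$. Thus $\nu(a')\ge0.2$, and $a'$ is the maximizer.

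**Rule (B).** The true symbol $b$ passes by (1). Fix $q$ and $b\ne\gamma$, and expose columns $b$ and $\gamma$. By (2), there is a state $p$ with $\rho(p,b)=p'\in Q\setminus\operatorname{Im}(\gamma)$.

Repeat the following $\lceil s\log^2k\rceil$ times. Choose a letter $a$ not yet seen and expose $\delta(q,a)$. With probability $1/(2s)$ it has the form $(p,a',\mathsf L)$. In that case expose the $s$ crossings of $\gamma a'$, each for at most $\lambda$ entries. This determines $\operatorname{Im}(\gamma a')$, which has at most $0.6s$ elements.

None of these crossings first reaches the second cell in state $p'$. So $(p',a')$ remains unexposed unless $a'$ was seen earlier or is written again, which has probability $o(1)$. With probability at least $1/5$, this entry moves right to a state outside $\operatorname{Im}(\gamma a')$. By (1), that rejects $\gamma$. Each repetition thus succeeds with probability $\Omega(1/s)$.

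**Rule (C).** The true state $p$ passes by (1). Fix $q,a'$ and $\tilde p\ne p$. Expose column $a'$, and choose a right-moving entry $(p',a')$ in it.

Repeat the following $\lceil s^2\log^2k\rceil$ times. Expose an entry in the column of a letter not yet seen. With probability $(1-o(1))/(2s)$ it is $(q,b,\mathsf R)$ for a symbol $b$ not yet seen. Then, with probability $1/(4s)$, the entry $(p,b)$ moves right to $p'$ while $(\tilde p,b)$ moves left. In that case $\rho(p,ba')\ne\bot=\rho(\tilde p,ba')$, which rejects $\tilde p$. Each repetition thus succeeds with probability $\Omega(1/s^2)$.

With high probability all three rules return the true values, so Algorithm 2 recovers $\delta$. Step 3 examines $2^m=s^{O(1)}$ subsets, and all the linear algebra needs only inverse-polynomial accuracy. The running time is therefore polynomial in $k$. ∎
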